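# PACKING STEINER NETWORKS: LAU'S CONJECTURE UP TO A CONSTANT FACTOR AND A POLYLOGARITHMIC ADDITIVE TERM

Claude

*Autonomous unpublished manuscript*

Jain's factor 2 theorem implies that a graph with $2k$ times the required edge-connectivity between all pairs of terminals has a fractional packing of $k$ Steiner networks. Lau conjectured that it has $k$ edge-disjoint ones. We prove an approximate form of this conjecture for arbitrary requirements $r$ on $t$ terminals. Connectivity $(16+\varepsilon)kr(u,v)+O_\varepsilon(\log^8t)$ between the pairs with positive requirement suffices in every graph. In Eulerian graphs, 16 can be replaced by the best possible constant 2. We also show that $(1+\varepsilon)kr(u,v)+O_\varepsilon(k\log^2t)$ suffices in every graph. In particular, the conjecture holds when every positive requirement is at least a sufficiently large constant times $\log^2t$.

## 1. Introduction

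Let $G=(V,E)$ be an undirected multigraph, $T\subseteq V$ a set of $t\ge2$ terminals, and $r(u,v)$ a nonnegative integer for each pair of terminals. Write $\lambda_H(u,v)$ for the maximum number of edge-disjoint $u$-$v$ paths in $H$. A *network* is a subgraph $H$ with $\lambda_H(u,v)\ge r(u,v)$ for all pairs. We ask when $G$ contains $k$ edge-disjoint networks.

The condition $\lambda_G\ge kr$ is necessary. If $\lambda_G\ge2kr$, then the value $1/(2k)$ on every edge is feasible for the cut relaxation. Jain's theorem [11] then gives a random network that uses each edge with probability at most $1/k$, which is a fractional packing of value $k$. Lau [15] conjectured that an integral packing exists.

**Conjecture.** *If $\lambda_G(u,v)\ge2k\,r(u,v)$ for all pairs, then $G$ contains $k$ edge-disjoint networks.*

Chekuri and Shepherd [6] studied the Eulerian version of such questions as an explanation of the factor 2 in network design. If $x$ is a fractional solution and $kx$ is integral, then $2kx$ is an Eulerian multigraph. Splitting it into $k$ networks would round $x$ for all cost functions at once.

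The known results concern requirements 0 and 1. For spanning trees the conjecture follows from the theorem of Nash-Williams and Tutte [19, 22]. For Steiner trees it is Kriesell's conjecture [14], where Lau [16] obtained the first linear bound and DeVos, McDonald and Pivotto [8] obtained $5k+4$. For Steiner forests it holds in Eulerian graphs [6], and connectivity $32k$ suffices in general [15, 23].

Grouping forests into networks gives the sufficient condition $\lambda_G(u,v)\ge32k\,r_{\max}$, which charges every pair for the largest requirement. Karger's sampling theorem [12] splits all cuts proportionally, but it needs the whole graph to be $\Omega(k\log|V|)$-edge-connected. The recent results on thin and removable spanning trees [20, 13] also assume high connectivity between all vertices. We know of no earlier bound for general graphs of the form $O(kr(u,v))$ plus a term independent of $k$ and $r$.

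Throughout, $\ell=\lceil\log_2 2t\rceil$.

**Theorem 1.1.** *For every $0<\varepsilon\le1$ there is a constant $C$ such that $G$ contains $k$ edge-disjoint networks in each of the following cases. The inequality is required for all pairs with $r(u,v)>0$.*

*(a) $\lambda_G(u,v)\ge(16+\varepsilon)k\,r(u,v)+C\ell^8$.*

*(b) All degrees of $G$ are even, and $\lambda_G(u,v)\ge(2+\varepsilon)k\,r(u,v)+C\ell^8$.*

*(c) $\lambda_G(u,v)\ge(1+\varepsilon)k\,r(u,v)+Ck\ell^2$.*

The additive term in (a) and (b) does not depend on $k$, on $r$, or on the size of $G$. Thus, when $k/\ell^8\to\infty$, the Eulerian case of the conjecture holds asymptotically, and the multigraph $2kx$ above contains $(1-o(1))k$ disjoint networks. Doubling the edges in (b) shows that any graph with $\lambda_G\ge(1+\varepsilon)kr+C\ell^8$ has $k$ networks that use each edge at most twice. Part (c) proves the conjecture, with a constant smaller than 2, when all positive requirements are at least a large constant times $\ell^2$.

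We do not settle the full conjecture. For small requirements, our bounds are weak when $k$ is small, and they do not reach the constant 2 outside Eulerian graphs.

There are two difficulties. The first is that a network supplied by Jain's theorem may use up a cut that later networks need. We therefore draw each network from a small random part of the remaining graph, and return the unused edges of that part. Every edge is used with the same probability as before, but no single step can do much damage. A matrix martingale then shows that all cuts shrink at nearly the same rate.

The second difficulty is that highly connected terminals may be joined by long paths that run through non-terminals and through weakly attached groups of other terminals. Sampling edges independently destroys such paths. We show that the edges of any graph can be grouped into *bundles* so that sampling bundles independently preserves all local connectivities between terminals, up to a small relative error and an additive $O(\ell^2)$. This gives (c), and it reduces (a) and (b) to graphs whose terminals are all well connected.

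## 2. Preliminaries

Graphs may have parallel edges but no loops, and *Eulerian* means that all degrees are even. An edge or hyperedge *crosses* $S$ if it has vertices both inside and outside $S$. We write $d_H(S)$ for the number of edges or hyperedges of $H$ that cross $S$. In a hypergraph, $\lambda_H(u,v)$ is the minimum of $d_H(S)$ over the sets separating $u$ from $v$. A vertex set is *$\theta$-edge-connected in $H$* if $\lambda_H(u,v)\ge\theta$ for any two of its vertices. From now on $t\ge2$ need only be an upper bound on the number of terminals.

A function $f:2^V\to\mathbb Z$ is *weakly supermodular* if $f(V)=0$ and, for all $A,B$,
$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A-B)+f(B-A)\}.$$
A subgraph $H$ *covers* $f$ if $d_H\ge f$. Networks are the covers of the weakly supermodular function $f(S)=\max_{u\in S,v\notin S}r(u,v)$.

**Theorem 2.1** ([11]). *Let $f$ be weakly supermodular and $0\le y\le1$. If $\frac y2d_G\ge f$, then there is a random cover of $f$ that contains each edge of $G$ with probability exactly $y$.*

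**Proof.** For any nonnegative costs, Jain's theorem gives a cover costing at most twice as much as the feasible vector $(y/2,\dots,y/2)$. By the separating hyperplane theorem, $(y,\dots,y)$ dominates a convex combination of covers. Adding edges at random makes every probability equal to $y$. ∎

**Theorem 2.2** (matrix Freedman inequality [21]). *Let $M_0,M_1,\dots$ be a martingale of symmetric matrices of order at most $t$, with increments $Y_i$. Suppose that, almost surely, $\|Y_i\|\le R$ for all $i$ and $\|\sum_i\mathbb E[Y_i^2\mid\text{past}]\|\le\sigma^2$. Then*
$$\Pr[\exists i:\|M_i-M_0\|\ge s]\le2t\exp\Big(-\frac{s^2}{2\sigma^2+2Rs/3}\Big).$$

Given disjoint vertex sets $X_1,\dots,X_m$, the *pattern* of a set $S$ is the list of unordered partitions $\{X_j\cap S,\,X_j-S\}$. The next lemma is a variant of the cut counting theorems in [12, 9].

**Lemma 2.3.** *Suppose that the $X_j$ have at most $t$ vertices in total and that each is $\kappa$-edge-connected in a graph $\Gamma$, where $\kappa\ge1$. Then the sets $S$ with $d_\Gamma(S)\le\alpha\kappa$ have at most $2(2t)^{4\alpha}$ distinct patterns.*

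**Proof.** There is a random minimal forest $F\subseteq\Gamma$ that connects each $X_j$ and contains each edge with probability at most $2/\kappa$. This follows from Theorem 2.1 if $\kappa\ge2$, and is trivial otherwise.

Cut $F$ at the vertices of the $X_j$ and at its vertices of degree at least 3. This gives fewer than $2t$ paths. The pattern of $S$ is determined by which of these paths cross $S$ an odd number of times. Hence, for each $F$, at most $(2t)^{4\alpha}$ patterns arise from sets with $d_F(S)\le4\alpha$.

By Markov's inequality, a fixed set with $d_\Gamma(S)\le\alpha\kappa$ has $d_F(S)\le4\alpha$ with probability at least $1/2$. Choose one set for each pattern and take expectations. ∎

**Corollary 2.4.** *Let $J$ be a $\theta$-edge-connected graph on at most $t$ vertices. If each cut $S$ has a bad event of probability at most $\exp(-12\ell\,d_J(S)/\theta)$, then with probability at least $0.99$ no bad event occurs.*

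**Proof.** Group the cuts by $j=\lfloor d_J(S)/\theta\rfloor$. The total probability is at most $\sum_{j\ge1}2(2t)^{4(j+1)-12j}<0.01$. ∎

To *split off* a vertex $y$ of a hypergraph, we partition the hyperedges containing $y$ into blocks and replace each block by its union minus $y$. The following fact is known; see [5, 2].

**Lemma 2.5.** *Any vertex $y$ can be split off without decreasing $\lambda(u,v)$ for any $u,v\ne y$.*

**Proof.** The element-connectivity of two terminals of a graph is the maximum number of paths between them that share no edge and no non-terminal. The reduction lemma of Chekuri and Korula [5] says that any edge between two non-terminals can be either deleted or contracted while preserving all element-connectivities.

Take the incidence graph of the hypergraph, with the hyperedges as non-terminals. By Menger's theorem, its element-connectivities are the values $\lambda(u,v)$. Delete $y$ and join its neighbours by a clique. No element-connectivity between the remaining terminals decreases. Now apply the reduction lemma until no two non-terminals are adjacent. The contracted classes are the required blocks. ∎

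Splitting off the vertices outside a set one at a time gives the following.

**Corollary 2.6.** *For every graph $G$ and $W\subseteq V$ there are a hypergraph $\mathcal H$ on $W$ and a partition of $E$ into sets $E(h)$, $h\in\mathcal H$, such that $\lambda_{\mathcal H}\ge\lambda_G$ on $W$ and the vertices of each $h$ lie in one component of $E(h)$.*

The last lemma is a standard consequence of counting components, as in [7].

**Lemma 2.7.** *Keep each hyperedge of a $\theta$-edge-connected hypergraph on $n$ vertices independently with probability $q$. The result is disconnected with probability at most $ne^{-q\theta/2}$.*

**Proof.** Let the hyperedges arrive at independent exponential times of rate 1, and let $N$ be the current number of components. If $N\ge2$, each component is crossed by at least $\theta$ hyperedges that have not arrived. A hyperedge meeting $s\ge2$ components reduces $N$ by $s-1\ge s/2$. So $N$ decreases at expected rate at least $\theta N/2$, and $\mathbb E[N-1]\le ne^{-\theta\tau/2}$ at time $\tau$. The sample corresponds to $\tau=-\ln(1-q)\ge q$. ∎

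## 3. The packing theorem

We derive parts (a) and (b) from three theorems, which are proved in later sections. The first treats well connected graphs and applies to every weakly supermodular function.

**Theorem 3.1.** *For $0<\varepsilon\le1$ there is $\theta=O_\varepsilon(\ell^5)$ with the following property. Let $J$ be a $\theta$-edge-connected graph on at most $t$ vertices, and let $f$ be weakly supermodular. If $d_J\ge(2+\varepsilon)kf$, then $J$ contains $k$ edge-disjoint covers of $f$.*

The second separates the terminals into well connected groups.

**Theorem 3.2.** *Let $b\ge1$ be an integer and $0<\varepsilon\le1$. There are $\Delta=O_\varepsilon(\ell^3b+\ell^6)$, a partition $T_1,\dots,T_s$ of $T$, and edge-disjoint subgraphs $G_1,\dots,G_s$ of $G$ such that:*

1. *Each $T_i$ is $b$-edge-connected in $G_i$.*
2. *Any terminals $u,v$ with $(1-\varepsilon)\lambda_G(u,v)>\Delta$ lie in a common $T_i$, and $\lambda_{G_i}(u,v)\ge(1-\varepsilon)\lambda_G(u,v)-\Delta$.*
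3. *If $G$ is Eulerian, then so is each $G_i$.*

The third removes the non-terminals. A graph $J$ on $T$ is *immersed* in $G$ if its edges correspond to edge-disjoint paths of $G$ with the same ends. Disjoint networks in $J$ then give disjoint networks in $G$. If $G$ is Eulerian, Lovász's splitting theorem [17] gives an immersed $J$ on $T$ with $\lambda_J=\lambda_G$ on $T$. In general we lose a constant factor.

**Theorem 3.3.** *If $T$ is $\theta$-edge-connected in $G$, where $\theta\ge12\ell^3/\varepsilon^2$, then there is an immersed graph $J$ on $T$ with $\lambda_J\ge(\frac18-\varepsilon)\lambda_G$ on $T$.*

**Proof of Theorem 1.1(a) and (b).** Put $\varepsilon'=\varepsilon/200$, and let $\theta$ be given by Theorem 3.1 for $\varepsilon'$. Apply Theorem 3.2 with $\varepsilon'$ and
$$b=\lceil\max\{16\theta,\ 12\ell^3/\varepsilon'^2\}\rceil.$$
Then $\Delta=O_\varepsilon(\ell^8)$, and we choose $C$ so that $C\ell^8\ge2\Delta$.

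Every pair with positive requirement now lies in one $T_i$. Its connectivity in $G_i$ is at least $(1-\varepsilon')(c+\varepsilon)kr(u,v)$, where $c=16$ in case (a) and $c=2$ in case (b).

For each $T_i$ with at least two terminals, take a graph $J_i$ on $T_i$ immersed in $G_i$. Use Theorem 3.3 in case (a) and Lovász's theorem in case (b). Then $J_i$ is $\theta$-edge-connected. Since
$$(\tfrac18-\varepsilon')(1-\varepsilon')(16+\varepsilon)\ge2+\varepsilon'\quad\text{and}\quad(1-\varepsilon')(2+\varepsilon)\ge2+\varepsilon',$$
we have $\lambda_{J_i}\ge(2+\varepsilon')kr$ on $T_i$. Theorem 3.1 gives $k$ disjoint subgraphs of $G_i$, each meeting the requirements within $T_i$. The $j$-th network is the union over $i$ of the $j$-th of these subgraphs. ∎

## 4. Proof of Theorem 3.1

For an edge set $F$, let $L_F$ be its Laplacian, so that $\mathbf 1_S^{\mathsf T}L_F\mathbf 1_S=d_F(S)$. An edge of a well connected graph can have large effective resistance, so we cannot measure errors against $L_J$ itself. We use instead a shortcut matrix, an idea of Anari and Oveis Gharan [1]. Since we can afford logarithmic factors, a simple construction suffices.

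**Lemma 4.1.** *If $\theta\ge36\ell$, there is a weighted Laplacian $D\succeq L_J$ such that $\mathbf 1_S^{\mathsf T}D\mathbf 1_S\le2d_J(S)$ for all $S$, and all effective resistances in $D$ are at most $\rho=288\ell^3/\theta$.*

**Proof.** Sample the edges of $J$ with probability $q=36\ell/\theta$. A cut $S$ retains more than $2q\,d_J(S)$ edges with probability at most $e^{-qd_J(S)/3}$. By Corollary 2.4 and Lemma 2.7, with probability at least $1/2$ this happens for no cut and the sample is connected.

Take a spanning tree of such a sample, and list its vertices $v_0,\dots,v_{n-1}$ in depth-first order. For $2^j<n$, let $P_j$ be the path $v_0,v_{2^j},v_{2\cdot2^j},\dots$, whose edges need not belong to $J$. Each $P_j$ is a shortcut of the walk around the tree, so $d_{P_j}(S)\le4q\,d_J(S)$. There are at most $\ell$ such paths. Hence
$$D=L_J+\frac1{4q\ell}\sum_jL_{P_j}$$
satisfies the cut bound.

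Removing the lowest nonzero bit of $i$ repeatedly leads from $v_i$ to $v_0$ along at most $\ell$ edges of these paths. So every effective resistance is at most $2\ell\cdot4q\ell=\rho$. ∎

We work on the space orthogonal to the constant vector, and put $A_F=D^{-1/2}L_FD^{-1/2}$. Then $A_J\preceq I$, and $\|A_e\|\le\rho$ for each edge $e$. The cut bound on $D$ gives
$$\|A_F-aA_J\|\le\delta\quad\Longrightarrow\quad d_F(S)\ge(a-2\delta)\,d_J(S)\ \text{ for all }S.\tag{1}$$

**Lemma 4.2.** *Let $0<\zeta\le1$, and let $s$ be a positive integer with $\rho\le\zeta^2/(3s\ln4ts)$. Then any $F\subseteq E(J)$ has a partition into $s$ parts $Q$, each satisfying $\|A_Q-A_F/s\|\le\zeta/s$.*

**Proof.** Assign the edges independently and uniformly to the parts. For a fixed part, Theorem 2.2 applies with $R=\rho$ and $\sigma^2=\rho/s$. The part fails with probability at most $2t\exp(-\zeta^2/(3\rho s))\le1/(2s)$. ∎

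Set
$$\eta=\frac{\varepsilon}{20},\qquad\zeta=\frac{\varepsilon\eta}6,\qquad m=\Big\lceil\frac{2\cdot10^5\,\ell}{\varepsilon^4}\Big\rceil.$$
Choose $\theta=O_\varepsilon(\ell^5)$ so that Lemma 4.2 applies for all $s\le6m/\varepsilon$.

If $k\le6m/\varepsilon$, partition $E(J)$ into $k$ parts by that lemma. By (1), each part $Q$ has $d_Q\ge d_J/(2k)\ge f$, and we are done. So assume $k>6m/\varepsilon$.

Put $K=(2+\varepsilon)k$, $c=2+\varepsilon/2$, and $a_i=1-ic/K$. For $0\le i\le k$ we have $a_i\ge\varepsilon/6$. We remove covers one at a time. Let $J_i$ be the graph left after $i$ removals, and let $M_i=A_{J_i}/a_i$.

**Step $i$** (for $i=0,\dots,k-1$).

1. If $\|M_i-A_J\|>\eta$, stop with failure.
2. Partition $J_i$ into $m$ parts by Lemma 4.2, and choose one part $Q$ uniformly at random.
3. Draw a cover $N\subseteq Q$ that contains each edge of $Q$ with probability exactly $y_i=cm/(a_iK)$. Put $J_{i+1}=J_i-N$.

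We first check that line 3 is possible. Since the process did not stop and $\zeta\le a_i\eta$,
$$\Big\|A_Q-\frac{a_i}mA_J\Big\|\le\frac{2\eta a_i}m.\tag{2}$$
By (1),
$$\frac{y_i}2\,d_Q\ \ge\ \frac c2(1-4\eta)\frac{d_J}K\ =\ \Big(1+\frac\varepsilon4\Big)\Big(1-\frac\varepsilon5\Big)\frac{d_J}K\ \ge\ f.$$
Also $y_i\le6m/(\varepsilon k)\le1$. So Theorem 2.1 supplies $N$.

It remains to bound the probability of failure. All expectations below are conditional on the earlier steps. Each edge of $J_i$ lies in $N$ with probability $c/(a_iK)$, so $\mathbb E A_N=(c/K)M_i$. Therefore
$$M_{i+1}-M_i=\frac{\mathbb E A_N-A_N}{a_{i+1}}.$$
Thus $(M_i)$, held constant after a failure, is a martingale starting at $A_J$.

By (2), $0\preceq A_N\preceq A_Q\preceq(2/m)I$. The increments therefore have norm at most $R=12/(\varepsilon m)$. Using $\|M_i\|\le2$ and $c/K\le1/k$, we also get
$$\mathbb E(M_{i+1}-M_i)^2\ \preceq\ \frac{36}{\varepsilon^2}\,\mathbb E A_N^2\ \preceq\ \frac{36}{\varepsilon^2}\cdot\frac2m\,\mathbb E A_N\ \preceq\ \frac{144}{\varepsilon^2mk}\,I.$$
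There are $k$ steps, so we may take $\sigma^2=144/(\varepsilon^2m)$, which does not depend on $k$. By Theorem 2.2, the process fails with probability at most
$$2t\exp\Big(-\frac{\varepsilon^4m}{400\cdot289}\Big)\le\frac14.$$
Otherwise it produces $k$ disjoint covers. ∎

## 5. Sampling in bundles

Fix an integer $\theta\ge1$ and a set $Z\subseteq V-T$, and let $\beta$ be the sum of the degrees of the vertices in $Z$. The set $Z$ will be empty except in Section 6.

We remove the terminals in groups, called *clusters*. Colouring hyperedges at random and finding a well connected group by repeated halving both appear in work on element-disjoint trees and forests [7, 5]. Here we must also preserve large flows that pass through arbitrarily many clusters.

Let $\mathcal H_1$ be the hypergraph on $T\cup Z$ given by Corollary 2.6. Suppose that $\mathcal H_j$ has been constructed and still has a terminal. For a set $X_j$ of its terminals, let $\mathcal I_j$ be the hyperedges contained in $X_j$, and let $\mathcal B_j$ be those crossing $X_j$.

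**Lemma 5.1.** *There are a nonempty set $X_j$ of terminals of $\mathcal H_j$ and a vertex $x_j\in X_j$ such that:*

1. *$|\mathcal B_j|\le\beta+\theta\log_2t$.*
2. *The hypergraph $(X_j,\mathcal I_j)$ is $\theta$-edge-connected.*
3. *If $x_j\in A\subseteq X_j$, then the number of members of $\mathcal B_j$ disjoint from $A$ is at most the number of members of $\mathcal I_j$ crossing $A$.*

**Proof.** Write $d$ for $d_{\mathcal H_j}$. For nonempty $A\subseteq X$,
$$d(A)=d(X)-\#\{h:\ h\text{ crosses }X,\ h\cap A=\emptyset\}+\#\{h\subseteq X:\ h\text{ crosses }A\}.\tag{3}$$
Start with $X$ equal to the set of all remaining terminals. Then $d(X)\le\beta$, because the construction never increases the number of hyperedges at a vertex of $Z$.

Choose $x\in X$, and replace $X$ by a subset that contains $x$ and minimizes $d$. By (3), property 3 now holds. If property 2 fails, replace $X$ by the smaller side of a violating cut and repeat. By (3), this increases $d(X)$ by less than $\theta$. It happens at most $\log_2t$ times. ∎

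The members of $\mathcal I_j$ are set aside and called *bundles*. We identify $X_j$ to a single vertex and split it off by Lemma 2.5, obtaining $\mathcal H_{j+1}$. When hyperedges are merged, so are their edge sets $E(h)$, and we call the old hyperedges *parts* of the new one. A hyperedge is also a part of itself, and parts of parts are parts. At every stage, $\lambda_{\mathcal H_j}\ge\lambda_G$ on the remaining vertices.

The process ends when no terminal remains. The clusters $X_j$ partition $T$. The hyperedges still present are called *leftover*; there are none if $Z=\emptyset$. The edge sets of the bundles and of the leftover hyperedges partition $E$.

A *$q$-sample* is the subgraph of $G$ obtained by keeping the edge set of each bundle independently with probability $q$.

**Lemma 5.2.** *With probability at least $1-te^{-q\theta/8}$, every cluster is $(q\theta/8)$-edge-connected in a $q$-sample.*

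**Proof.** Suppose that, for every $j$, the sampled members of $\mathcal I_j$ connect $X_j$ as a hypergraph. We claim that every cluster is then connected in the sampled graph.

We show by induction on $j$ that the vertices of each $h\in\mathcal H_j$ are connected by $E(h)$ together with the sampled bundles of earlier clusters. For $j=1$ this is Corollary 2.6. If it holds for $j$, then $X_j$ is connected by the sampled bundles of the first $j$ clusters. All hyperedges merged at stage $j$ meet $X_j$, so it holds for $j+1$. This proves the claim.

By Lemma 2.7, a $(q/2)$-sample therefore leaves some cluster disconnected with probability at most $te^{-q\theta/4}$.

Now suppose that a $q$-sample has a cut of fewer than $q\theta/8$ edges that splits a cluster. Discard each of its bundles with probability $1/2$. The cut becomes empty with probability at least $2^{-q\theta/8}$. So such a cut exists with probability at most $2^{q\theta/8}\,te^{-q\theta/4}\le te^{-q\theta/8}$. ∎

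Patterns are from now on taken with respect to the clusters. A pattern does not record on which side of $S$ an unsplit cluster lies, nor where the non-terminals lie. The next lemma shows that it nevertheless determines many bundles that cross $S$. No loss occurs from one stage to the next.

**Lemma 5.3.** *Let $u,v\in T$, and suppose that $\mu=\lambda_G(u,v)-\beta-\theta\log_2t>0$. Then $u$ and $v$ lie in one cluster. For each pattern that separates them, there is a set $\mathcal W$ of at least $\mu$ bundles such that every set $S$ with this pattern is crossed by an edge of every bundle in $\mathcal W$.*

**Proof.** We use the following observation.

> $(*)$ Let $A\subseteq X_j$ be nonempty and lie on one side of $S$. If $h\in\mathcal H_{j+1}$ crosses $S$ and all its parts in $\mathcal B_j$ meet $A$, then some part of $h$ in $\mathcal H_j$ crosses $S$.

This is clear if $h$ is unchanged from $\mathcal H_j$. Otherwise, $h$ has a vertex on the side of $S$ opposite to $A$, and a part in $\mathcal B_j$ containing that vertex crosses $S$.

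Let $X_s$ be the first cluster containing $u$ or $v$. Since $|\mathcal B_s|<\lambda_G(u,v)\le\lambda_{\mathcal H_s}(u,v)$, it contains both.

Fix the pattern. For $j=s,s-1,\dots,1$ we construct a set $\mathcal W_j\subseteq\mathcal I_j\cup\dots\cup\mathcal I_s$ of at least $\mu$ bundles with this property: for every $S$ with the given pattern, each bundle in $\mathcal W_j$ has a part in $\mathcal H_j$ that crosses $S$.

Let $\mathcal W_s$ consist of the members of $\mathcal I_s$ that meet both sides of the partition of $X_s$. The side containing $u$ is crossed by at least $\lambda_G(u,v)$ hyperedges of $\mathcal H_s$. Hence $|\mathcal W_s|\ge\lambda_G(u,v)-|\mathcal B_s|\ge\mu$.

For $j<s$, let $A$ be the side of the partition of $X_j$ that contains $x_j$. Remove from $\mathcal W_{j+1}$ every bundle that has a part in $\mathcal B_j$ disjoint from $A$. Then add the members of $\mathcal I_j$ that cross $A$, and call the result $\mathcal W_j$. By Lemma 5.1(3), the size does not decrease. The added bundles cross $S$, and the retained ones have the required property by $(*)$.

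Finally, if $h\in\mathcal H_1$ crosses $S$, then so does an edge of $E(h)$. So we may take $\mathcal W=\mathcal W_1$. ∎

**Theorem 5.4.** *Let $0<\varepsilon,p\le1$ and $\theta\ge2048\,\ell/(\varepsilon^3p)$. With probability at least $1-\varepsilon/100$, a $p$-sample $H$ satisfies*
$$\lambda_H(u,v)\ge(1-\varepsilon)\,p\,\big(\lambda_G(u,v)-\beta-\theta\ell\big)\qquad\text{for all }u,v\in T.$$

**Proof.** Generate $H$ in two rounds. First take a $q$-sample $\Gamma$ with $q=\varepsilon p/2$. Then add each other bundle with probability $(p-q)/(1-q)\ge(1-\varepsilon/2)p$.

By Lemma 5.2, except with probability $t(2t)^{-128/\varepsilon^2}$, every cluster is $\kappa$-edge-connected in $\Gamma$, where $\kappa=\varepsilon p\theta/16$. Fix such a $\Gamma$.

Fix $u,v$, and let $\mu$ be as in Lemma 5.3. If $\mu<\theta$, the claimed lower bound is not positive. So assume $\mu\ge\theta$. It suffices to show that $\lambda_H(u,v)\ge(1-\varepsilon)p\mu$.

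A set $S$ violating this has $d_\Gamma(S)\le d_H(S)<p\mu$. By Lemma 2.3, the number of patterns of sets with $d_\Gamma(S)\le p\mu$ is at most
$$2(2t)^{64\mu/(\varepsilon\theta)}\le2e^{\varepsilon^2p\mu/32}.$$
This family of patterns depends only on $\Gamma$.

For each such pattern that separates $u$ from $v$, take $\mathcal W$ from Lemma 5.3. Given $\Gamma$, its bundles belong to $H$ independently, each with probability at least $(1-\varepsilon/2)p$. By the Chernoff bound, fewer than $(1-\varepsilon)p\mu$ of them belong to $H$ with probability at most $e^{-\varepsilon^2p\mu/16}$.

The pair therefore fails with probability at most $2e^{-\varepsilon^2p\theta/32}\le2(2t)^{-64/\varepsilon}$. Summing over the pairs and adding the failure probability of $\Gamma$ gives less than $\varepsilon/100$. ∎

**Proof of Theorem 1.1(c).** Let $k'=\lfloor(1+\varepsilon/4)k\rfloor$. Form bundles with $Z=\emptyset$ and with the least $\theta$ allowed by Theorem 5.4 for the parameters $\varepsilon/4$ and $p=1/k'$. Then $\theta\ell=O_\varepsilon(k\ell^2)$, so we may choose $C$ with $Ck\ell^2\ge\theta\ell$.

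Give each bundle one of $k'$ colours, independently and uniformly. Since $(1-\varepsilon/4)(1+\varepsilon)k\ge k'$, each colour class is a network with probability at least $1-\varepsilon/400$. By Markov's inequality, with probability at least $1/2$ at most $\lfloor\varepsilon k/4\rfloor=k'-k$ classes fail. ∎

## 6. Proof of Theorem 3.2

As in Lau's work on forests [15], we divide the graph along small cuts. Flows between terminals outside such a cut may pass through its inside, so we must reserve paths for them there. The next lemma finds these paths at little cost to the terminals inside.

**Lemma 6.1.** *Let $o,x$ be distinct vertices with $\lambda_G(o,x)\ge b$, and let $0<\eta\le1/2$. There are $b$ edge-disjoint $o$-$x$ paths whose union $P$ satisfies*
$$\lambda_{G-P}(u,v)\ge(1-\eta)\lambda_G(u,v)-O\big(\ell b/\eta+\ell^2/\eta^3\big)\qquad\text{for all }u,v\in T.$$

**Proof.** Join a new vertex $z_1$ to $o$, and a new vertex $z_2$ to $x$, by $b$ parallel edges each. Form bundles with $Z=\{z_1,z_2\}$, so that $\beta=2b$, and with
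$$\theta=\lceil16b/\eta+2^{15}\ell/\eta^3\rceil.$$
Put each bundle in $\Gamma$ with probability $\eta/2$, and in $H$ otherwise.

By Lemma 5.2 and Theorem 5.4 (with $\varepsilon=\eta/2$ and $p=1-\eta/2$), the following both hold with probability at least $1/2$:

- every cluster is $b$-edge-connected in $\Gamma$;
- $\lambda_H(u,v)\ge(1-\eta)\lambda_G(u,v)-2b-\theta\ell$ for all $u,v\in T$.

Add the edges of the leftover hyperedges to $\Gamma$. We claim that now $\lambda_\Gamma(z_1,z_2)\ge b$. Let $S$ separate $z_1$ from $z_2$. If $S$ splits a cluster, then $d_\Gamma(S)\ge b$. Suppose it splits none. At least $b$ leftover hyperedges contain both $z_1$ and $z_2$, because the construction never decreases their connectivity. Applying $(*)$ with $A=X_j$ at every stage shows that each of these hyperedges has an edge crossing $S$. This proves the claim.

Take $b$ edge-disjoint $z_1$-$z_2$ paths in $\Gamma$ and delete their end edges. These paths avoid $H$. No path between terminals uses a new edge, so the bound on $\lambda_H$ holds for $G-P$. ∎

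We now prove Theorem 3.2. Put $\eta=\varepsilon/\ell$, and let $\Delta_1=O_\varepsilon(\ell^2b+\ell^5)$ bound the additive term in Lemma 6.1 for up to $b$ paths.

We maintain edge-disjoint subgraphs, each with its own set of terminals, starting from $(G,T)$. Suppose that in some piece $(G',T')$ the smallest cut separating terminals has size $b'<b$. Let $X$ be a side of this cut with $|X\cap T'|\le|T'|/2$, and choose $x\in X\cap T'$.

Contract the complement of $X$ to a vertex $o$. Connectivities within $X$ do not decrease. By the choice of the cut, both $\lambda(o,x)$ and the degree of $o$ equal $b'$. Apply Lemma 6.1 with terminal set $X\cap T'$ to obtain $b'$ paths. Their union $P$ contains every edge of the cut. Replace the piece by

- the *inner piece* $G'[X]-P$, with terminals $X\cap T'$, and
- the *outer piece* $G'[V-X]\cup P$, with terminals $T'-X$.

In the inner piece, a pair of connectivity $\lambda$ in $G'$ retains at least $(1-\eta)\lambda-\Delta_1$.

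In the outer piece nothing is lost. Let $S$ separate two outer terminals, and assume by symmetry that $x\in S$. Each path whose outer end is not in $S$ crosses $S$. Hence the outer piece has at least $d_{G'}(S\cup X)$ edges crossing $S$, and $S\cup X$ separates the same two terminals.

If $G'$ is Eulerian, then $b'$ is even, so $P$ has even degree at every vertex of $X$. The inner piece is then Eulerian, and so is the outer piece, which is its complement in $G'$.

Repeat until property 1 holds. A pair of terminals passes to an inner piece at most $\log_2t$ times. As long as $u$ and $v$ stay together, their connectivity is therefore at least
$$(1-\eta\ell)\lambda_G(u,v)-\ell\Delta_1=(1-\varepsilon)\lambda_G(u,v)-\ell\Delta_1.$$
If this is at least $b$, they are never separated. So $\Delta=\ell\Delta_1+b$ has the required properties. ∎

## 7. Proof of Theorem 3.3

Take the hypergraph $\mathcal H$ on $T$ from Corollary 2.6. For each hyperedge $h$ with at least two vertices, choose a minimal tree in $E(h)$ connecting them. Represent it by a rooted binary tree whose leaves are the vertices of $h$ and whose edges stand for edge-disjoint paths of $G$, possibly of length zero. As in [3], we connect internal nodes to leaves by short downward paths.

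At each internal node, call a child with the fewest descendant leaves *light* and the other child *heavy*. A *chain* is a maximal downward path that always moves to the light child. Every node lies on exactly one chain. Each chain ends at a leaf and has at most $\log_2t$ edges. A chain that starts at a heavy child of a node $z$ has the chain of $z$ as its *parent*.

The *leg* of an internal node goes to its heavy child and then follows that child's chain to a leaf. The leg of a leaf is trivial. For an edge $zz'$ of a chain, its *link* is the path formed by $zz'$ and the legs of $z$ and $z'$. A link joins two leaves.

The links of a chain connect its last leaf to one leaf of every subtree hanging from the chain. By induction, the links of a tree connect all its leaves. Let $L$ be the graph on $T$ with one edge for every link of every tree. Then $d_L\ge d_{\mathcal H}$, so $\lambda_L\ge\lambda_G$ on $T$, and $L$ is $\theta$-edge-connected.

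Independently give each chain the state *idle*, *even* or *odd*, with probabilities $1/2$, $1/4$ and $1/4$. Keep the link of the $i$-th edge of a chain if the state of the chain is the parity of $i$ and its parent, if it has one, is idle. Each link is kept with probability at least $1/8$.

The kept links are edge-disjoint. Two kept links of one chain come from edges with no common node. Links of different chains can share an edge only if one chain is the parent of the other, and in that case they are not both kept. So the kept links form a graph $J$ immersed in $G$.

Fix a cut $S$ of $L$. Each link depends on at most two states, and each state affects at most $\ell^2$ links. Let $c_i$ be the number of links crossing $S$ that depend on the $i$-th state. Then $\sum_ic_i^2\le2\ell^2d_L(S)$, and the bounded differences inequality [18] gives
$$\Pr\big[d_J(S)<(\tfrac18-\varepsilon)\,d_L(S)\big]\le\exp\big(-\varepsilon^2d_L(S)/\ell^2\big)\le\exp\big(-12\ell\,d_L(S)/\theta\big).$$
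By Corollary 2.4, with probability at least $0.99$ no cut fails. ∎

## 8. Tight example

Take the complete graph on $t$ vertices with $2s$ copies of each edge, and let all requirements be 1. This graph is Eulerian, and every pair has connectivity $2s(t-1)$. It has $st(t-1)$ edges, so it does not contain $k=st+1$ disjoint networks.

As $s\to\infty$, the ratio of the connectivity to $k$ tends to $2-2/t$. Hence no constant smaller than 2 can replace $2+\varepsilon$ in Theorem 1.1(b), even with an additive term that is an arbitrary function of $t$. The same example shows that, for $\varepsilon<1$, the additive term in (c) must grow linearly with $k$.

## 9. Implementing the algorithm

For fixed rational $\varepsilon$, and a graph given edge by edge, the networks of Theorem 1.1 can be found in expected polynomial time.

Splitting off, the clusters of Lemma 5.1 and the cuts in Section 6 require only maximum flow computations. The random choices in Theorem 1.1(c), Lemma 6.1 and Theorem 3.3 succeed with probability at least $1/2$. Their conclusions can be checked by maximum flows, so we repeat each choice until it succeeds. A partition in Lemma 4.2 is checked by testing rational matrices for positive semidefiniteness. The distribution in Theorem 2.1 is computed from Jain's algorithm by the method of Carr and Vempala [4].

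We do not check the cut bound in Lemma 4.1. Instead, we restart the procedure of Section 4 if the sample in that lemma is disconnected, a fractional solution is infeasible, or the run does not end with $k$ networks. Each run succeeds with probability at least $3/8$.

The optimum number of disjoint networks, $\mathrm{OPT}$, is at most the minimum of $\lambda_G(u,v)/r(u,v)$ over the pairs with positive requirement. Taking $\varepsilon=1$ in (a), we find at least $\mathrm{OPT}/17-O(\log^8t)$ networks. Part (c) gives an $O(\log^2t)$-approximation with no additive loss; for a feasible instance on which it promises no network, we output $G$ itself.

## 10. Discussion

Theorem 1.1 extends to proper functions, with $t=|V|$. Recall that a nonnegative integer function $f$ with $f(V)=0$ is *proper* if it is symmetric and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. Suppose that one of the three hypotheses holds with $d_G(S)$ and $f(S)$ in place of $\lambda_G(u,v)$ and $r(u,v)$, for all $S$ with $f(S)>0$.

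For each edge $uv$ of a Gomory–Hu tree [10] of $G$, let $r(u,v)$ be the value of $f$ on its fundamental cut, and let $r$ be zero on other pairs. Then Theorem 1.1 applies to $r$. Any set $S$ is a disjoint union of components left by deleting the tree edges that cross $S$. The complement of each such component is a disjoint union of sides of the corresponding fundamental cuts. So $f(S)\le r(u,v)$ for some tree edge $uv$ crossing $S$, whenever $\emptyset\ne S\ne V$. Every network therefore covers $f$.

For general weakly supermodular functions we have only Theorem 3.1, which needs the whole graph to be polylogarithmically edge-connected. Our reduction to that case uses local connectivities, and we do not know how to replace it.

Two gaps remain between Theorem 1.1 and Lau's conjecture. The factor 8 between (a) and (b) arises entirely in Section 7, and removing it would prove Kriesell's conjecture asymptotically for large $k$. The additive term arises from union bounds and from the dimension factor in Theorem 2.2. The thin tree theorem [20] removes a similar dependence on the number of vertices for spanning trees, and it is natural to ask whether its methods can do so here.
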